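# A SHORT PROOF OF THE JACOBIAN BOUND FOR SYNTHESIZING BOOLEAN PROGRAMS FROM I-O DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Charney, Cohen and Rizk bounded the number of selected input-output pairs needed to rebuild a Boolean program with $n$ variables, each assignment of which depends on at most $k$ of them. We prove their bounds, in their full range $n\ge k+\lceil k/2\rceil-2$, by following one pair of adjacent inputs while the variables that do not matter are switched on. The argument has no case distinctions. For $n\ge k+\lceil k/2\rceil-1$ it shows directly, without Jacobians, that $\binom{n+1}{\lfloor k/2\rfloor}+\binom{n+1}{\lceil k/2\rceil}$ pairs suffice, which is slightly fewer than before when $k\ge3$. We also prove their covering criterion, which is sufficient for recovering the program and necessary for the Jacobians to display every dependency.

## 1. INTRODUCTION

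We study programs made of $n$ simultaneous assignments $x_i'\leftarrow f_i(\mathbf x)$, where each $f_i$ is a Boolean function of the *state* $\mathbf x\in\{0,1\}^n$. An *I-O pair* is a state together with the $n$ values computed from it. The problem is to *choose in advance a small set of states whose I-O pairs reveal all the $f_i$.*

A variable $x_j$ is *essential* for $f_i$ if changing it alone can change $f_i$, and *fictitious* otherwise. Drawing an arc $j\to i$ for each essential variable gives a directed graph on $V=\{1,\dots,n\}$. This graph, with the truth table of $f_i$ attached to node $i$, is a *genetic network*. Throughout, $k$ is a known bound on the in-degrees and $1\le k\le n$.

Charney, Cohen and Rizk [3] recover the network from its discrete Jacobians at a set of states $\Psi$. Their result has three parts: a criterion for $\Psi$ to be adequate, a small $\Psi$ meeting it, and a count of the I-O pairs this $\Psi$ consumes. We prove all three. The necessity of the criterion is proved in the sense established in [3], namely that otherwise some arc appears in none of the Jacobians. A stronger reading of its wording is false (Section 7).

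The simplification comes from working with pairs of adjacent states instead of single states. A function of $k$ variables lives on a $k$-dimensional cube, and it is known once we have seen its values at both ends of every edge of that cube. Any such edge can be slid through $n-k+1$ consecutive levels of the $n$-cube without altering those values. It is therefore enough to test two levels that the edge cannot avoid.

Section 2 discusses earlier work and Section 3 fixes the terminology. The proof occupies Sections 4 and 5. Section 6 gives the algorithm and an example, and Section 7 treats bounded integers and the meaning of necessity.

## 2. RELATED WORK

Akutsu, Miyano and Kuhara [1] identify networks of bounded in-degree from random I-O pairs by searching over sets of predecessors. The method of [3] avoids this search by using the discrete Jacobians of Shih and Dong [7] at prescribed states. The proof in [3] passes through *$t$-universal* sets, which exhibit every pattern on every $t$ coordinates (see the survey [6]). It shows that a $(k-1)$-universal set suffices, builds one by distinguishing the parity of $k$ and whether a pattern has few zeroes or few ones, and then counts the neighbors of its states.

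Bshouty and Costa [2, proof of Theorem 4] give a similar recovery argument, using the neighbors of a $k$-universal set. Damaschke [5] characterizes all sets of inputs that identify functions with at most $k$ essential variables. By [2], such sets exist with $O(k2^k\log n)$ elements. For fixed $k$ and large $n$ this is far below the bounds considered here, whose merit is that the states are explicit and the decoding is immediate.

The ideas we use have precedents. Reading off essential variables and then a truth table is common to [2] and [3], and the example in our converse is essentially that of [3]. Tang and Woo [8] built universal sets from vectors of prescribed weights, using the fact that the completions of a partial pattern take consecutive weights. Exercising every single-bit change on each small set of inputs is known in circuit testing as pseudo-exhaustive adjacency testing (Craig and Kime [4]).

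Our contribution is one of economy. Substituting the construction of [8] into [3] would still require building a universal set and then enlarging it by its neighbors. We apply the consecutive-weights idea directly to the pairs that the reconstruction reads. This removes the intermediate set from the bound on I-O pairs and lowers the count. The statements about Jacobians follow from the same two propositions. No result of the cited papers is used in the proofs.

## 3. PROBES AND JACOBIANS

The *weight* of a state is its number of ones, and $\mathbf x_R$ denotes the restriction of $\mathbf x$ to $R\subseteq V$. A *probe in direction $j$* is a pair of states that differ only in bit $j$. Its *level* is the larger of their two weights, a number in $\{1,\dots,n\}$. The probe *detects* the arc $j\to i$ if $f_i$ takes different values at its two ends.

If $j\in R$, a probe in direction $j$ restricts to an edge of the cube $\{0,1\}^R$, and we say that it *lies over* that edge. A set of probes is *complete* if, for every $R\subseteq V$ with $|R|=k$, every edge of $\{0,1\}^R$ has a probe of the set lying over it.

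The *Jacobian* $J(\psi)$ is the Boolean matrix whose $(i,j)$ entry is 1 exactly when the probe in direction $j$ containing $\psi$ detects $j\to i$. Let $E(\Psi)$ be the set of probes with an end in $\Psi$. Knowing the outputs and Jacobians at the states of $\Psi$ is the same as knowing the outputs at both ends of every probe in $E(\Psi)$.

## 4. THE RECOVERY CRITERION

**Proposition 4.1.** *A complete set of probes detects all the arcs of every network with in-degrees at most $k$, and the outputs at the ends of its probes determine the network. If a set of probes is not complete, it fails to detect some arc of a network of maximum in-degree $k$.*

*Proof.* Write $f_i(\mathbf x)=g(\mathbf x_R)$, where $R$ is any $k$-set containing the essential variables of $f_i$. If $x_j$ is essential, then $g$ changes along some edge in direction $j$, and a probe over that edge detects $j\to i$. If $x_j$ is fictitious, no probe does. So the data identify the essential variables, and we can name such a set $R$. Each vertex of $\{0,1\}^R$ is an end of an edge, hence the restriction of a tested state, so the data also give every value of $g$.

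Now suppose that no probe of the set lies over the edge $e$ of $\{0,1\}^R$, and let $j$ be the direction of $e$. Let $g$ be 1 at one end of $e$ and 0 at all other vertices. Put $f_1(\mathbf x)=g(\mathbf x_R)$ and make the other $f_i$ constant. All $k$ variables of $g$ are essential, but $e$ is the only edge in direction $j$ along which $g$ changes. Thus $j\to1$ goes undetected. $\square$

The criterion of [3, Proposition 7.1] is the case of the probes $E(\Psi)$.

**Corollary 4.2.** *The Jacobians at the states of $\Psi$ display every arc of every network with in-degrees at most $k$ if and only if*

$$\text{for all } U\subset V \text{ with } |U|=k-1 \text{ and all } \phi\in\{0,1\}^U,\ \text{ some } \psi\in\Psi \text{ has } \psi_U=\phi. \tag{1}$$

*When (1) holds, the outputs and Jacobians at $\Psi$ determine every such network.*

*Proof.* An edge of $\{0,1\}^R$ in direction $j$ is specified by a pattern $\phi$ on $U=R\setminus\{j\}$. A probe of $E(\Psi)$ lies over it exactly when some $\psi\in\Psi$ has $\psi_U=\phi$. Since $k\le n$, every $(k-1)$-set $U$ arises in this way. Hence (1) says that $E(\Psi)$ is complete, and Proposition 4.1 applies. $\square$

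## 5. THE NUMBER OF I-O PAIRS AND JACOBIANS

**Proposition 5.1.** *Suppose that a set $L$ of integers omits no $n-k+1$ consecutive members of $\{1,\dots,n\}$. Then the probes with levels in $L$ form a complete set.*

*Proof.* Given an edge of $\{0,1\}^R$ with $|R|=k$, extend both of its ends by zeroes. Then switch on the $n-k$ bits outside $R$, one at a time, in both states. The probe stays over the given edge and passes through $n-k+1$ consecutive levels. One of them is in $L$. $\square$

Put $r=\lfloor k/2\rfloor$ and $s=\lceil k/2\rceil$, and let $\mathfrak M(n,k)$ be the least size of a set satisfying (1). Binomial coefficients with a negative lower index are zero.

**Corollary 5.2.** *Consider networks with $n$ nodes and in-degrees at most $k$, where $1\le k\le n$.*

*(a) If $n\ge k+s-1$, every such network is determined by its outputs at the states of weights $r-1$, $r$, $n-s$ and $n-s+1$. The number of these states is at most*

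$$\binom{n+1}{r}+\binom{n+1}{s}.$$

*(b) If $n\ge k+s-2$, the set $\Psi$ of states of weight $r-1$ or $n-s+1$ satisfies (1). Consequently*

$$\mathfrak M(n,k)\le\binom{n}{r-1}+\binom{n}{s-1},$$

*and every such network is determined by the outputs and Jacobians at $\Psi$. The number of I-O pairs these require is at most*

$$\sum_{h=0}^{2}\left[\binom{n}{r-h}+\binom{n}{s-h}\right].$$

*Proof.* (a) The four weights contain the ends of all probes of levels $r$ and $n-s+1$. Below, between and above these two levels, the omitted runs are empty or have the respective lengths

$$r-1,\qquad n-k,\qquad s-1.$$

None exceeds $n-k$, so Propositions 5.1 and 4.1 apply. The count is Pascal's rule.

(b) The set $E(\Psi)$ contains all probes of those two levels and also all probes of levels $r-1$ and $n-s+2$. The outer runs are now empty or have lengths $r-2$ and $s-2$, again at most $n-k$. So $E(\Psi)$ is complete, which is (1). The ends of its probes have weights $r-h$ or $n-s+h$ with $0\le h\le2$, which gives the count. $\square$

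## 6. THE ALGORITHM AND RESULTS

The proof of Proposition 4.1 is itself the reconstruction algorithm.

1. Obtain the outputs at both ends of every probe in a complete set.
2. Record the arc $j\to i$ whenever $f_i$ changes along a probe in direction $j$.
3. For each node $i$, restrict the tested states to the predecessors of $i$ and copy the values of $f_i$ into its truth table.

For the set $E(\Psi)$, step 2 forms the union of the Jacobians, as in [3].

Writing out Corollary 5.2(b) for each parity, with $p=\lfloor (k-1)/2\rfloor$, gives the following bounds.

| $k$ | range | Jacobians | I-O pairs |
|---|---|---|---|
| even | $n\ge(3k-4)/2$ | $2\binom np$ | $2\left[\binom{n+1}{p}+\binom{n}{p+1}\right]$ |
| odd | $n\ge(3k-3)/2$ | $\binom{n+1}{p}$ | $\binom{n+2}{p}+\binom{n+1}{p+1}$ |

These are the results of Proposition 8.1, Corollary 8.2 and Section 9 of [3]. Except at the smallest $n$ in each range, Corollary 5.2(a) lowers the last column by $\binom{n}{r-2}+\binom{n}{s-2}$. For fixed $k$, both counts have order $n^{\lceil k/2\rceil}$.

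**Example.** Let $n=5$ and $k=3$. Corollary 5.2(a) tests levels 1 and 4, which involve the 21 states of weights 0, 1, 3 and 4. Suppose that $f_1=x_1\wedge x_2\wedge\neg x_3$. The dependence on $x_1$ is visible only along the edge $\{010,110\}$ of the cube on the first three variables. Sliding this edge produces the probes

$$\{01000,\,11000\},\qquad\{01010,\,11010\},\qquad\{01011,\,11011\}$$

of levels 2, 3 and 4. The last is tested, and it detects the arc $1\to1$.

## 7. FINAL REMARKS

Proposition 4.1 and Corollary 4.2 extend to variables with values in $\{0,\dots,q-1\}$, $q\ge2$, the setting of [3, Section 11]. Let a probe, and likewise an edge, consist of all $q$ points that agree outside one coordinate. Let the data at $\psi$ be the outputs on all probes containing $\psi$. Both proofs then apply unchanged. The counts in Section 5 are asserted only for $q=2$.

The converse in [3, Proposition 7.1] is worded in terms of uniquely determining the network. What its proof shows, and what Corollary 4.2 states, is that without (1) some arc is absent from all the Jacobians. Condition (1) is not necessary for determining the network by arbitrary means from the outputs and Jacobians at $\Psi$. For $2\le k\le n$, the set $\Psi=\{\mathbf x:x_1=0\}$ violates (1). Yet every state lies in $\Psi$ or is adjacent to a state of $\Psi$, so these data determine any program. If the outputs are withheld, no $\Psi$ suffices, because negating an $f_i$ changes no Jacobian. The exact condition for identification by arbitrary means is that of Damaschke [5].
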